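# Canonical parameter expansion and a square-root law for the EM algorithm

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Parameter expansion speeds up EM by making better use of the E step, but expansions have had to be found one model at a time. We give a general rule. It yields a monotone algorithm, CX-EM, whose guaranteed gain in loglikelihood is never below that of any PX-EM algorithm using the same E-step output. Under regularity conditions, its speed is given by a curvature formula and is within a factor of four of the best possible for a memoryless M step that is monotone for all data.

Our main result is a square-root law. Suppose that the scores are uniformly bounded and analytic, that observed and expected information are comparable, and that the estimate lies outside a set of small volume. If EM needs $N$ iterations per digit of accuracy, then CX-EM, with the same E step, needs $O(N^{1/2}\log^2N)$. The constant depends on that volume and on the largest leverage of an observation. The exponent $1/2$ is sharp.

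For normal location mixtures we show that, at almost every parameter value, no fixed exponential-family expansion of the usual complete-data model is informative. Nevertheless, for poorly separated, affinely independent means and comparable information matrices, an explicit version of CX-EM reduces $N$ to $O(N^{1/3})$.

*Some key words*: Covariance adjustment; Fraction of missing information; Minorisation; Mixture model; Multivariate $t$ distribution; PX-EM; Statistical curvature.

## 1. INTRODUCTION

The EM algorithm (Dempster, Laird & Rubin, 1977) comes with a guarantee: whatever the data, its M step cannot lower the likelihood. The price is that its steps may be very short. Liu, Rubin & Wu (1998) kept the guarantee and lengthened the steps by fitting a larger complete-data model with the same observed-data margin. Their PX-EM algorithm unified accelerations due to Kent, Tyler & Vardi (1994) and Fessler & Hero (1994); see also Meng & van Dyk (1997) and the review by Lewandowski, Liu & Vander Wiel (2010). They left two problems open: to give a general rule for constructing an expansion, and to find an expansion for mixtures. Behind both lies the question of how much faster EM can be made by a better analysis of the same E step.

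Our starting point is that the output of an E step is shared by many data sets. We choose the update that does best on the least favourable of them. The Lagrange multipliers of this problem act as expanded parameters, and they define a canonical expansion for every model. The resulting algorithm is slowed only by the curvature of the observed-data model. If $\sigma^2$ is the smallest eigenvalue of the Fisher information, EM has speed at most of order $\sigma^2$. We prove that the curvature of an analytic model is, at most parameter values, small enough to allow speed of order $\sigma$, up to logarithms and leverage.

Several ingredients have precedents. Our algorithm is a minorisation algorithm (Lange, Hunter & Yang, 2000). De Leeuw & Lange (2009) study best quadratic bounds, Streeter (2023) generates bounds automatically, and Wu & Lange (2010) treat the $t$ distribution by minorisation. The duality we use is that of the generalised moment problem (Isii, 1962). Representing a bound by missing data follows Meng (2000) and Maclaurin & Adams (2014). Transtrum, Machta & Sethna (2011) argued, heuristically and numerically, that ill-conditioned least-squares models have far less extrinsic than parameter-effects curvature. Theorem 3 rests on a rigorous statement of this kind. Extrapolation methods (Jamshidian & Jennrich, 1993; Varadhan & Roland, 2008) use past iterates and need likelihood evaluations to ensure ascent, so they lie outside the class considered here.

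Section 2 applies the rule to the multivariate $t$ distribution. Section 3 defines CX-EM and establishes its optimality, its speed and the square-root law. Section 4 treats Poisson imaging and normal mixtures, and § 5 discusses limitations.

## 2. EXAMPLE: MULTIVARIATE $t$ DISTRIBUTION

Consider a sample $Y_1,\dots,Y_n$ from $t_p(\mu,\Psi,\nu)$, with $\nu$ known, that does not lie in a hyperplane. Put $x=(1,y')'$ and define $\Omega$ by $x'\Omega x=\nu+(y-\mu)'\Psi^{-1}(y-\mu)$. Then $\det\Omega=\nu/\det\Psi$, and the loglikelihood of $y$ is, up to a constant,
$$\tfrac12\log\det\Omega-\tfrac12(\nu+p)\log(x'\Omega x).$$

E *step.* Compute the average $\bar U$ of $u(y)=xx'/(x'\Omega x)$. Equivalently, average $\tau_i$, $\tau_iY_i$ and $\tau_iY_iY_i'$, where $\tau_i=(\nu+p)/(x_i'\Omega x_i)$ are the usual weights.

Suppose that we know only $\bar U$ and move to $\tilde\Omega$. By Jensen's inequality, the average loglikelihood increases by at least
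$$\tfrac12\log(\det\tilde\Omega/\det\Omega)-\tfrac12(\nu+p)\log\operatorname{tr}(\tilde\Omega\bar U).\tag{1}$$
No more can be guaranteed. To see this, let $c=\operatorname{tr}(\tilde\Omega\bar U)$. Since $\operatorname{tr}(\Omega\bar U)=1$, the matrix $\bar U^{1/2}(\tilde\Omega-c\Omega)\bar U^{1/2}$ has trace zero, and hence has zero diagonal in some orthonormal basis $(e_j)$. Give the point with homogeneous coordinates $x_j=\bar U^{1/2}e_j$ the weight $x_j'\Omega x_j$. This weighted sample has average $\bar U$ and satisfies $x_j'\tilde\Omega x_j=c\,x_j'\Omega x_j$, so it attains (1). Points at infinity may be admitted here, because $u$ and the loglikelihood ratio extend continuously to them.

M *step.* Maximise (1). The best $\tilde\mu$ is $\sum\tau_iY_i/\sum\tau_i$. Let
$$W=\sum\tau_i(Y_i-\tilde\mu)(Y_i-\tilde\mu)'\Big/\sum\tau_i,$$
and let $\lambda_j$ be the eigenvalues of $\tilde\Psi^{-1}W$. It remains to maximise $\sum\log\lambda_j-(\nu+p)\log(\nu+\sum\lambda_j)$. The weighted arithmetic-geometric mean inequality gives $\lambda_j=1$, that is $\tilde\Psi=W$.

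This is the algorithm of Kent et al. (1994), obtained without guessing a hidden parameter. Under the expansion $\tau\sim\alpha\chi^2_\nu/\nu$ of Liu et al. (1998), the increase in the expected complete-data loglikelihood is (1) with $\log c$ replaced by $c/\alpha-1+\log\alpha$. Its maximum over $\alpha$ is exactly (1).

## 3. BASIC THEORY OF CX-EM

### 3·1. *Notation and background*

Let $p(y\mid\theta)$, with $\theta$ of dimension $d$, be a positive density on a set $\mathcal Y$. Write $\ell_\theta=\log p(\cdot\mid\theta)$, with score $\dot\ell_\theta$, Hessian $\ddot\ell_\theta$ and Fisher information $J(\theta)$. A *data set* is a finitely supported probability measure $F$ on $\mathcal Y$, and $Ff$ denotes the average of $f$. The actual data are $\hat F$. Put $L(\theta)=\hat F\ell_\theta$ and $g=\hat F\dot\ell_\theta$.

The E step at $\theta$ returns $\hat Fu_\theta$, where $u_\theta$ is a vector-valued function on $\mathcal Y$. We assume throughout that $\dot\ell_\theta$ is an affine function of $u_\theta$. This holds for the usual choice $u_\theta(y)=E(T\mid y,\theta)$, where $T$ is the sufficient statistic of a complete-data exponential family.

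At a maximum $\hat\theta$, let $i_{\rm obs}=-\hat F\ddot\ell_{\hat\theta}$, assumed positive definite. As in Liu et al. (1998, § 3·3), the global speed $s$ of EM is the smallest eigenvalue of $i_{\rm com}^{-1}i_{\rm obs}$, where $i_{\rm com}$ is the complete-data information per observation. The global speed $s_X$ of PX-EM is the smallest eigenvalue of $V_{\theta\theta}i_{\rm obs}$. Here $V_{\theta\theta}$ is the $\theta$ block of the inverse of the expanded complete-data information, which is assumed nonsingular.

### 3·2. *Formal definition of* CX-EM

Given the current value $\theta$, introduce a parameter $\alpha$ of the same dimension as $u_\theta$, and define
$$c_\theta(\tilde\theta,\alpha)=\sup_{y\in\mathcal Y}\{\alpha'u_\theta(y)-\ell_{\tilde\theta}(y)+\ell_\theta(y)\}.$$
This function does not involve the data. An iteration of CX-EM is as follows.

CX-E *step.* Compute $\hat Fu_\theta$, as in EM.

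CX-M *step.* Maximise $Q(\tilde\theta,\alpha\mid\theta)=\alpha'\hat Fu_\theta-c_\theta(\tilde\theta,\alpha)$ over $(\tilde\theta,\alpha)$, and move to $\tilde\theta$.

Write $G(\tilde\theta\mid\theta)=\sup_\alpha Q(\tilde\theta,\alpha\mid\theta)$, and call $\Gamma(\theta)=\sup_{\tilde\theta}G(\tilde\theta\mid\theta)\ge0$ the *guaranteed gain*. As usual, we speak of the maximum as attained; any pair with $Q\ge0$ gives a valid step.

This is a parameter-expanded EM. Take a binary missing datum $Z$, and set
$$p(y,Z=1\mid\tilde\theta,\alpha)=p(y\mid\theta)\exp\{\alpha'u_\theta(y)-c_\theta(\tilde\theta,\alpha)\}.$$
The right-hand side is at most $p(y\mid\tilde\theta)$, and we assign the difference to $Z=0$. The observed-data model is then preserved. At $(\tilde\theta,\alpha)=(\theta,0)$ we have $Z=1$ with certainty, so the expected complete-data loglikelihood is $L(\theta)+Q$. The construction departs from that of Liu et al. (1998) in that the expanded model is rebuilt at each iteration and need not contain the parent model.

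Directly from the definition,
$$G(\tilde\theta\mid\theta)=\sup\{\hat Fq:\ q\text{ is affine in }u_\theta,\ \ q\le\ell_{\tilde\theta}-\ell_\theta\text{ on }\mathcal Y\}.\tag{2}$$
Hence
$$G(\tilde\theta\mid\theta)\le\inf\{F(\ell_{\tilde\theta}-\ell_\theta):Fu_\theta=\hat Fu_\theta\}\le L(\tilde\theta)-L(\theta).\tag{3}$$
The infimum is a convex function of the constraining value $\hat Fu_\theta$. At a relative interior point of the convex hull of $u_\theta(\mathcal Y)$, it either equals $-\infty$ or has a supporting affine function. The latter is an admissible $q$, as one sees by taking $F$ to be a point mass. In both cases the first inequality in (3) is an equality.

Now consider any PX-EM generated by an exponential family with sufficient statistic $T$, parameter $\Theta$ and reduction function $R$. Let $R(\Theta_0)=\theta$. Jensen's inequality gives
$$q(y):=E\{\log p_X(X\mid\Theta)-\log p_X(X\mid\Theta_0)\mid y,\Theta_0\}\le\ell_{R(\Theta)}(y)-\ell_\theta(y),$$
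where $X$ is the complete datum. If $E(T\mid y,\Theta_0)$ is affine in $u_\theta$, then so is $q$, and (2) applies.

Call the family *regular* if $\Theta$ is its natural parameter, ranges over an open set, and $R$ is differentiable. In that case $E(T\mid y,\Theta_0)-E(T\mid\Theta_0)=DR(\Theta_0)'\dot\ell_\theta(y)$, so the affine condition holds automatically. We have proved the following.

**THEOREM 1.** *Each iteration of* CX-EM *increases $L$ by at least $\Gamma(\theta)$. If $\hat Fu_\theta$ lies in the relative interior of the convex hull of $u_\theta(\mathcal Y)$, then $\Gamma(\theta)$ is the largest increase that can be guaranteed from $\hat Fu_\theta$.*

*Moreover, $\Gamma(\theta)$ is at least the increase in expected complete-data loglikelihood achieved by any* EM *or* PX-EM *whose imputed sufficient statistics are affine in $u_\theta$. This includes every algorithm generated by a regular exponential family, whatever its missing data.*

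### 3·3. *Rate of convergence of* CX-EM

In this subsection write $i=i_{\rm obs}$. Near $\hat\theta$, the PX-M step increases its objective by $\frac12g'V_{\theta\theta}g+o(|g|^2)$, while $L(\hat\theta)-L(\theta)=\frac12g'i^{-1}g+o(|g|^2)$. The lower limit of their ratio is $s_X$. We therefore define the speed of CX-EM by
$$s_*=\liminf_{\theta\to\hat\theta}\frac{\Gamma(\theta)}{L(\hat\theta)-L(\theta)}.\tag{4}$$
An iteration started near $\hat\theta$ multiplies the loglikelihood gap by at most $1-s_*+o(1)$. Thus $1/s_*$ bounds the number of iterations per digit, up to a constant factor.

By Theorem 1, $s_*\ge s_X$ for every algorithm covered there. Equality holds for the PX-EM of § 2, which gives the following.

**COROLLARY 1.** *For the multivariate $t$ distribution with known $\nu$, no* EM *or* PX-EM *generated by a regular exponential family has greater global speed than the algorithm of Kent et al.* (1994).

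Meng & van Dyk (1997) proved the optimality of that algorithm within a one-parameter class of augmentations.

We next evaluate $s_*$, under three conditions.

(a) Near $\hat\theta$, the first three derivatives of $\ell_\theta(y)$ are bounded uniformly in $y$. Also $u_\theta$ is bounded, and $u_\theta\to u_{\hat\theta}$ uniformly as $\theta\to\hat\theta$.

(b) The point $\hat Fu_{\hat\theta}$ is interior to the convex hull of $u_{\hat\theta}(\mathcal Y)$.

(c) The point $\hat\theta$ is an interior global maximum, and $L(\theta)\to L(\hat\theta)$ only if $\theta\to\hat\theta$.

Define the largest observed information compatible with the E step,
$$\kappa(v)=\sup\{-v'(F\ddot\ell_{\hat\theta})v:Fu_{\hat\theta}=\hat Fu_{\hat\theta}\}\ge v'iv,$$
and put
$$\Phi(e)=\sup_v\frac{2e'iv-\kappa(v)}{e'ie}=\max_{v\ne0}\frac{(e'iv)^2}{\kappa(v)\,e'ie}.$$

Let $\theta=\hat\theta-te_t$, where $t\downarrow0$ and the unit vectors $e_t$ tend to $e$. Then $g=t\,ie+o(t)$ and $L(\hat\theta)-L(\theta)=\frac12t^2e'ie+o(t^2)$. If $\tilde\theta=\theta+tv_t$ with $v_t\to v$, then, uniformly in $y$,
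$$\ell_{\tilde\theta}-\ell_\theta=tv_t'\dot\ell_\theta+\tfrac12t^2v'\ddot\ell_{\hat\theta}v+o(t^2).\tag{5}$$

For a lower bound, fix $v$. By (b) and the supporting-function argument of § 3·2, there is a vector $\beta$ such that
$$-v'\ddot\ell_{\hat\theta}v\le\kappa(v)+\beta'(u_{\hat\theta}-\hat Fu_{\hat\theta})\quad\text{on }\mathcal Y.$$
Replacing $u_{\hat\theta}$ by $u_\theta$ costs $o(1)$. So (5) yields a minorant that is affine in $u_\theta$, and (2) gives
$$\Gamma(\theta)\ge t^2\{e'iv-\tfrac12\kappa(v)\}+o(t^2).$$

For an upper bound, take any $\tilde\theta$ with $L(\tilde\theta)\ge L(\theta)$. By (c), $v_t$ is bounded, and we pass to a convergent subsequence. Let $F$ satisfy $Fu_{\hat\theta}=\hat Fu_{\hat\theta}$. By (a) and (b), a ball of fixed radius about $\hat Fu_\theta$ lies in the convex hull of $u_\theta(\mathcal Y)$ for small $t$. We can therefore mix $F$ with a fraction $o(1)$ of another data set to obtain $F_t$ with $F_tu_\theta=\hat Fu_\theta$. Averaging (5) over $F_t$, and then choosing $F$ nearly optimal in the definition of $\kappa(v)$, gives
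$$\inf\{F(\ell_{\tilde\theta}-\ell_\theta):Fu_\theta=\hat Fu_\theta\}\le t^2\{e'iv-\tfrac12\kappa(v)\}+o(t^2).\tag{6}$$
With (3), the two bounds show that the ratio in (4) tends to $\Phi(e)$.

Finally, call an update rule *safe* if it depends only on $\theta$ and $Fu_\theta$, and does not decrease $F\ell_\theta$ for any data set $F$. For a safe rule the left-hand side of (6) is nonnegative, so $e'iv\ge\frac12\kappa(v)$. Its actual gain is at most $t^2e'iv+o(t^2)$. If $v\ne0$, then
$$e'iv\le2(e'iv)^2/\kappa(v)\le2\Phi(e)\,e'ie,$$
and the outer inequality is trivial if $v=0$. This proves the next result.

**THEOREM 2.** *Under* (a)–(c), $s_*=\min_{e\ne0}\Phi(e)$. *For every safe rule, the lower limit in* (4)*, with $\Gamma(\theta)$ replaced by the actual increase in $L$, is at most $4s_*$.*

When $u_\theta$ is the score, duality gives
$$\kappa(v)-v'iv=\min_\beta\sup_y\{-v'\ddot\ell_{\hat\theta}(y)v-v'iv-\beta'\dot\ell_{\hat\theta}(y)\}.$$
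This is the largest residual after adjusting the second derivative for the score. Efron's (1975) statistical curvature measures the corresponding least-squares residual by its standard deviation. Adding components to $u_\theta$ can only lower $\kappa$. Adding the observed information, computable as in Louis (1982), gives $s_*=1$.

### 3·4. *A lemma on analytic functions*

The square-root law needs the fact that a bounded analytic family seldom changes quickly in relative terms, even where it is very small. The following is a variant of Cartan's estimate. For $0<\rho\le1$, let $U_\rho$ be the set of complex numbers at distance less than $\rho$ from $[0,1]$.

**LEMMA 1.** *Let $\Delta(z)=\sup_f|f(z)|$, where $f$ ranges over a family of holomorphic functions on $U_\rho^d$ that are bounded by one and not all zero. There is a constant $0<c_0\le\rho/4$, depending only on $d$ and $\rho$, with the following property. For each $0<\eta\le1$, outside a closed subset of $[0,1]^d$ of volume at most $\eta$, we have $\Delta(\theta)>0$ and*
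$$\Delta(z)<3^d\Delta(\theta)\quad\text{whenever}\quad|z-\theta|_\infty\le r(\theta):=\frac{c_0\eta}{\log^2[e/\{\eta\Delta(\theta)\}]}.$$

*Proof.* By Cauchy's estimates the family is locally equicontinuous, so $\Delta$ is continuous. The set where the conclusion fails is therefore closed. The zeros of $\Delta$ in the cube form a null set.

First let $d=1$, and fix $\Lambda\ge1$ and $r\le\rho/4$. We claim that
$$\operatorname{vol}\Big\{x\in[0,1]:\Delta(x)\ge e^{-\Lambda},\ \sup_{|z-x|\le r}\Delta(z)>e\Delta(x)\Big\}\le C\Lambda r\log(e/r).\tag{7}$$
We may assume that $\Delta(x_0)\ge e^{-\Lambda}$ for some $x_0\in[0,1]$. The function $w=\log\Delta$ is subharmonic and nonpositive. By the Riesz decomposition (Ransford, 1995, § 4.5), $-w$ is a nonnegative harmonic function plus the Green potential of a positive measure $\mu$. Put $V=U_{\rho/2}$, and absorb the part of $\mu$ outside $V$ into the first term. Then
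$$-w(z)=h(z)+\int_V\mathcal G(z,\zeta)\,d\mu(\zeta),$$
where $\mathcal G$ is the Green function of $U_\rho$, and $h\ge0$ is harmonic on $V$.

Since $\mathcal G$ is bounded below by a positive constant on $[0,1]\times V$, evaluation at $x_0$ gives $h(x_0)\le\Lambda$ and $\mu(V)\le C\Lambda$. Harnack's inequality gives $|\nabla h|\le C\Lambda$ on $U_{\rho/4}$. On that set $\mathcal G(z,\zeta)+\log|z-\zeta|$ is Lipschitz in $z$, uniformly in $\zeta\in V$. Hence, for $x\in[0,1]$ and $|z-x|\le r$,
$$w(z)-w(x)\le C\Lambda r+\int_V\log\Big(1+\frac r{|x-\zeta|}\Big)d\mu(\zeta).$$
The right-hand side has integral at most $C\Lambda r\log(e/r)$ over $x\in[0,1]$. Markov's inequality gives (7).

For general $d$, let $\Delta_j$ be the supremum of $\Delta$ over complex perturbations of size at most $r$ in each of the first $j$ coordinates, with $\Delta_0=\Delta$. As a function of the $j$th coordinate, $\Delta_{j-1}$ is a supremum of the kind just treated, and $\Delta_{j-1}\ge\Delta$. Apply (7) and Fubini's theorem for each $j$. Outside a set of volume $C\Lambda r\log(e/r)$, every $\theta$ with $\Delta(\theta)\ge e^{-\Lambda}$ satisfies $\Delta_d(\theta)\le e^d\Delta(\theta)$.

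Finally, use this with $\Lambda_k=2^k\log(e/\eta)$ and $r_k=4c_0\eta/\Lambda_k^2$, for $k\ge1$. If $\log[e/\{\eta\Delta(\theta)\}]$ lies in $[\Lambda_k/2,\Lambda_k)$, then $\Delta(\theta)\ge e^{-\Lambda_k}$ and $r(\theta)\le r_k$. The total excluded volume is at most
$$C\sum_k\Lambda_kr_k\log(e/r_k)\le C'c_0\log(e/c_0)\,\eta,$$
which is at most $\eta$ for small $c_0$. ∎

### 3·5. *The square-root law*

We now work on a box of parameter values, rescaled to $[0,1]^d$, under the following condition.

(A) The parameter space contains the real points of $U_\rho^d$. For every $y$, the score extends holomorphically to $U_\rho^d$, with components bounded by $B$. The matrix $J(\theta)$ is nonsingular at some point of $[0,1]^d$.

The analytic requirement holds whenever the complete data follow an exponential family with natural parameter $\theta$ and $|T_j|\le b_0$, and $y$ arises from them by a mechanism not involving $\theta$. Indeed, the score is $E(T\mid y,\theta)-E(T\mid\theta)$. If the imaginary part $\omega$ of the parameter satisfies $|\omega|_\infty<1/(db_0)$, then $\cos(\omega'T)>\frac12$, so both terms extend with bound $2b_0$. The constants $\rho$ and $B$ are thus the same for all missing-data mechanisms.

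Let $\sigma^2=\sigma^2(\theta)$ be the smallest eigenvalue of $J=J(\theta)$, and define the largest leverage by
$$H^2=\sup_y\dot\ell_\theta(y)'J^{-1}\dot\ell_\theta(y).$$
On a finite sample space, $H^2\le1/\min_yp(y\mid\theta)$. We shall construct a step whose guaranteed gain is nearly $\sigma H^{-2}$ times the score statistic $g'J^{-1}g$. The idea is to use the loglikelihoods of $d$ well-chosen points as coordinates. Below, $c$ and $C$ denote positive constants depending only on $d$, $\rho$ and $B$.

*The exceptional set.* Consider all matrices with rows $\dot\ell_z(y_1)',\dots,\dot\ell_z(y_d)'$, for $y_j\in\mathcal Y$. For $k=d$ and $k=d-1$, take the family of their $k\times k$ minors divided by $k!B^k$, an empty minor being one. Call the suprema $\Delta^{(d)}$ and $\Delta^{(d-1)}$. Apply Lemma 1 to each family with $\eta/2$, and let $\mathcal E$ be the union of the two exceptional sets. Fix $\theta\notin\mathcal E$ with $\sigma>0$.

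*The pivots.* Choose $y_1,\dots,y_d$ whose determinant at $\theta$ is, in modulus, at least half the supremum. Let $S(z)$ be their matrix of scores, and put $S=S(\theta)$. Wherever $S(z)$ is invertible, write
$$\dot\ell_z(y)=S(z)'a_z(y).$$
By Cramer's rule, the components of $a_z(y)$ are ratios of determinants of the above kind, so $|a_\theta(y)|_\infty\le2$. For a unit vector $v$,
$$\sigma^2\le v'Jv\le\sup_y\{v'\dot\ell_\theta(y)\}^2\le4d\,|Sv|^2.$$
Thus $\|S^{-1}\|\le C/\sigma$ and $\Delta^{(d)}(\theta)\ge c\sigma^d$. Expansion of the determinant along a row gives $\Delta^{(d-1)}(\theta)\ge c\sigma^d$ as well. Since $\sigma\le C$, both radii in Lemma 1 are at least
$$r=c\eta/\log^2\{2+1/(\eta\sigma)\}.$$

*Stability of the pivots.* For $|z-\theta|_\infty\le r$, Lemma 1 bounds every determinant by $C|\det S|$. Cauchy's estimates then give $|\det S(z)|\ge\frac12|\det S|$ on a polydisc of radius $cr$. On that polydisc $|a_z(y)|\le C$.

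At $\theta$, the score matrix of any $d$ points is $AS$, where the entries of $A$ are bounded by two. By the Cauchy–Binet formula, $\Delta^{(d-1)}(\theta)\le C\|\operatorname{adj}S\|$. Lemma 1 therefore gives $\|\operatorname{adj}S(z)\|\le C\|\operatorname{adj}S\|$. After halving the polydisc and using Cauchy's estimates again, we have
$$\|S(z)^{-1}\|\le C/\sigma,\qquad|a_z(y)-a_\theta(y)|\le C|z-\theta|/r\quad(y\in\mathcal Y).\tag{8}$$

*The step.* Put $\bar a=\hat Fa_\theta=(S')^{-1}g$, so that $|\bar a|\le2d^{1/2}$. Let $\lambda=c_1r\sigma$, and solve
$$d\theta_t/dt=\lambda S(\theta_t)^{-1}\bar a,\qquad\theta_0=\theta.$$
By (8), $|\theta_t-\theta|\le C\lambda|\bar a|/\sigma$ for $t\le1$, so the path stays in the polydisc if $c_1$ is small. Along the path,
$$d\ell_{\theta_t}(y)/dt=\lambda\,a_{\theta_t}(y)'\bar a.$$
At a pivot, $a_z(y_j)$ is the $j$th unit vector. The endpoint $\tilde\theta=\theta_1$ therefore solves the $d$ equations
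$$\ell_{\tilde\theta}(y_j)-\ell_\theta(y_j)=\lambda\bar a_j\quad(j=1,\dots,d).\tag{9}$$
For every $y$, the second bound in (8) gives
$$\ell_{\tilde\theta}(y)-\ell_\theta(y)\ge\lambda a_\theta(y)'\bar a-\frac{C\lambda^2|\bar a|^2}{r\sigma}\ge\lambda a_\theta(y)'\bar a-\tfrac12\lambda|\bar a|^2,$$
provided $c_1$ is small enough. The last expression is affine in the score. By (2),
$$G(\tilde\theta\mid\theta)\ge\tfrac12\lambda|\bar a|^2=\tfrac12\lambda\,g'(S'S)^{-1}g.$$
Since $S'S\le dH^2J$, we have proved our main result.

**THEOREM 3.** *Assume* (A)*, and let $0<\eta\le1$. There is a closed set $\mathcal E\subset[0,1]^d$ of volume at most $\eta$, not depending on the data, such that, for every data set and every $\theta\in[0,1]^d\setminus\mathcal E$ with $\sigma>0$,*
$$\Gamma(\theta)\ge\frac{c\,\eta\,\sigma}{H^2\log^2\{2+1/(\eta\sigma)\}}\;g'J^{-1}g.\tag{10}$$
*The constant $c$ depends only on $d$, $\rho$ and $B$. The step* (9)*, which uses the data only through $g$, already achieves this gain.*

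Theorem 3 is not asymptotic. To convert it into a rate, suppose that a local maximum $\hat\theta\in(0,1)^d\setminus\mathcal E$ satisfies
$$\tfrac12J(\hat\theta)\le i_{\rm obs}\le2J(\hat\theta),\tag{11}$$
as it does in large samples from a regular, correctly specified model. Then (10) holds near $\hat\theta$, where $L(\hat\theta)-L(\theta)\le\{1+o(1)\}g'J^{-1}g$. Hence $s_*$ is at least the coefficient in (10), evaluated at $\hat\theta$. On the other hand, if $i_{\rm com}$ has eigenvalues at least $b$, then EM has speed $s\le2\sigma^2/b$. Eliminating $\sigma$ gives the following.

**COROLLARY 2.** *Under* (A) *and* (11)*, with $\hat\theta\in(0,1)^d\setminus\mathcal E$ and $N=1/s$,*
$$1/s_*\le C\,\eta^{-1}H^2\,N^{1/2}\log^2(2+N/\eta),$$
*where $C$ depends only on $d$, $\rho$, $B$ and $b$.*

For a minimal natural exponential family with bounded statistics, one constant $C$ serves for every missing-data mechanism. We now show that neither the exponent nor the presence of $H$ is an artefact. In both examples $\theta$ is a logit in a compact interval, $u_\theta$ is the score, and $\hat F$ is the model distribution at $\hat\theta$.

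First, let $X$ be binomial with index two and probabilities $\pi_\theta$. Let $Y=X$ with probability $\varepsilon$, and otherwise let $Y$ be uniform on $\{0,1,2\}$. Then $J\asymp\varepsilon^2$, $s\asymp\varepsilon^2$ and $H$ is bounded. Also $\ell_\theta=\text{const}+3\varepsilon\pi_\theta+O(\varepsilon^2)$, together with its derivatives, and the vectors $1$, $\dot\pi_\theta$ and $\ddot\pi_\theta$ are linearly independent. A perturbation of $\hat F$ that preserves its mass and mean score can therefore change the observed information by order $\varepsilon$, in either direction. So $\kappa(1)\asymp\varepsilon$, and $s_*\asymp s^{1/2}$ at every $\hat\theta$. By Theorem 2, no safe rule improves on this order.

Secondly, let a Bernoulli variable be observed with probability $\varepsilon$ and be missing otherwise. A fully observed data set can have the same mean score, so $\kappa(1)=i_{\rm com}$ and $s_*=s=\varepsilon$. Here $H^2\asymp1/\varepsilon$. Adding the proportion missing to the E-step output gives $s_*=1$.

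## 4. MORE EXAMPLES

### 4·1. *Poisson imaging model*

Let $Y_i\sim\text{Po}(k_i\theta+r_i)$ independently, with $\theta\ge0$ and known positive $k_i$ and $r_i$. Treat the vector of counts as one observation. The E step returns $u=\sum Y_ix_i$, where $x_i=k_i/(k_i\theta+r_i)$, and
$$\ell_{\tilde\theta}-\ell_\theta=\sum Y_i\log\{1+(\tilde\theta-\theta)x_i\}-(\tilde\theta-\theta)\sum k_i.$$
The logarithm is concave in $x_i$ and vanishes at $x_i=0$. The least favourable data therefore put all counts at the largest $x_i$, which is $1/(\theta+a_0)$ with $a_0=\min(r_i/k_i)$. Hence
$$G(\tilde\theta\mid\theta)=(\theta+a_0)\,u\log\frac{\tilde\theta+a_0}{\theta+a_0}-(\tilde\theta-\theta)\sum k_i.$$
The maximiser is $\max\{(\theta+a_0)u/\sum k_i-a_0,\,0\}$. The rule thus recovers the algorithm of Fessler & Hero (1994), with its optimal working parameter.

### 4·2. *Normal mixtures: fixed expansions*

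Let $\phi$ be the standard normal density on $\mathbb R^p$, and consider the usual complete-data model with label $k\in\{1,\dots,K\}$.

Model O: $\qquad p(y,k\mid\theta)=w_k\phi(y-\mu_k)$.

A fixed expansion with finitely many sufficient statistics has the following form, where the normalising constant is absorbed into $\zeta$ and $T$.

Model X: $\qquad p_X(y,k\mid\theta,\alpha)=h(y,k)\exp\{\zeta(\theta,\alpha)'T(y,k)\}$.

We require that Model X has margin $p(y\mid\theta)$ and equals Model O at $\alpha=\alpha_0$. The function $\zeta$ is differentiable in $\alpha$, but $T$ need only be measurable, and the family may be curved.

Let $U(y,k)$ be a component of the score for $\alpha$ at $\alpha_0$. Differentiating the margin gives
$$\sum_kw_ke^{-|\mu_k|^2/2}\,e^{\mu_k'y}\,U(y,k)=0\quad\text{for almost all }y.\tag{12}$$
Let $f_1,\dots,f_m$ be a basis, modulo null functions, for the span of all the functions $T_j(\cdot,k)$. Each $U(\cdot,k)$ lies in this span. Put $\psi(y)=e^{-|y|^2}/\{1+\sum f_i(y)^2\}$, and consider the $mK\times mK$ determinant
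$$D(\mu)=\det\Big[\int f_if_j\,e^{(\mu_k-\mu_l)'y}\,\psi\,dy\Big]_{(i,k),(j,l)}.$$

This is an entire function of the means. Take $\mu_k=\sqrt{-1}\,(tk,0,\dots,0)'$ and let $t\to\infty$. By the Riemann–Lebesgue lemma the off-diagonal blocks tend to zero, while each diagonal block is a fixed positive definite Gram matrix. Thus $D$ is not identically zero, and so it is nonzero for almost all real means. At such means the functions $f_ie^{\mu_k'y}$ are linearly independent, and (12) forces $U=0$.

**THEOREM 4.** *For any Model* X*, for Lebesgue-almost all means and all positive weights, the complete-data score for $\alpha$ at $\alpha_0$ vanishes almost everywhere.*

The complete data then carry no first-order information about $\alpha$, and there is no covariate to adjust for. This explains why Liu et al. (1998) found no expansion for mixtures.

### 4·3. *Normal mixtures: an explicit acceleration*

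Theorem 4 does not apply to expansions that depend on the current iterate. We now give an explicit one. Pilla & Lindsay (2001) and Yu (2010) also use pairs of components, to update the weights of fixed densities. Our update moves the weights and means of a pair together.

Write $p(y\mid\theta)=\phi(y)\sum_j\omega_je^{\mu_j'y}$, where $\omega_j=w_je^{-|\mu_j|^2/2}$. Let $M_\gamma$ be the moment generating function of the two-point distribution with mean zero, variance one and third moment $\gamma$. For $k<l$, write
$$\omega_ke^{\mu_k'y}+\omega_le^{\mu_l'y}=\omega\,e^{m'y}M_\gamma(b'y).$$
Replace $\gamma$ by $\tilde\gamma$, leave $\omega$, $m$, $b$ and the other terms unchanged, and divide by the new total mass, $\exp A(\tilde\gamma)$. The result is again a $K$-component mixture, with parameter $\theta(\tilde\gamma)$, say. Let $v_{kl}$ be the tangent to this curve at $\gamma$.

The two atoms are the roots of $z^2=\gamma z+1$. The ordinary generating function of the moments is therefore $1+\sum_{j\ge1}x^{2j}(1-\gamma x)^{-j}$. Dividing the coefficient of $x^n$ by $n!$ and using the beta integral gives
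$$M_\gamma(x)=1+\sum_{j\ge1}x^{2j}\int_0^1\frac{t^{j-1}(1-t)^j}{(j-1)!\,j!}\,e^{\gamma xt}\,dt.$$
So $M_\gamma(x)$ is log-convex in $\gamma$ for every real $x$. Sums and integrals of log-convex functions are log-convex. Hence both $A(\tilde\gamma)$ and $\ell_{\theta(\tilde\gamma)}(y)+A(\tilde\gamma)$ are convex, and the tangent inequality with (2) gives
$$G\{\theta(\tilde\gamma)\mid\theta\}\ge(\tilde\gamma-\gamma)\{g'v_{kl}+A'(\gamma)\}-A(\tilde\gamma)+A(\gamma).\tag{13}$$

E *step.* As in EM, compute the totals of the responsibilities and the corresponding weighted sums of the observations.

M *step.* Compute the ordinary EM update and its increase in expected complete-data loglikelihood. For each pair, maximise the concave function of one variable on the right of (13). Accept the candidate with the largest of these gains.

This algorithm is monotone for all data, and the cost of its M step does not depend on the sample size. Define its speed as in (4), using the accepted gain.

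To study poor separation, let $\mu_k=\delta a_k$ and use the coordinates $\theta=(w,a)$. The means can be brought near the origin by centring the data. Let $\theta$ range over a compact set on which the weights are positive and $a_1,\dots,a_K$ are affinely independent, so that $2\le K\le p+1$. Constants below depend only on this set. We assume (11) at $\hat\theta$, and take $\delta$ small.

*The slow directions.* For a tangent vector $v=(\dot w,\dot a)$, let $D_vf$ be the derivative of $\sum w_kf(a_k)$ along $v$. Let $\mathcal N$ be the space of $v$ for which $D_v$ annihilates all polynomials of degree at most two.

Choose a basis of the affine functions consisting of barycentric coordinates $\lambda_1,\dots,\lambda_K$, with $\sum\lambda_k=1$, and functions $\xi_j$ that vanish at every $a_k$. Put $B_{kl}=w_k\dot a_k'\nabla\lambda_l$. Then, for $k\ne l$,
$$D_v(\lambda_k\xi_j)=w_k\dot a_k'\nabla\xi_j,\qquad D_v(\lambda_k^2)=\dot w_k+2B_{kk},$$
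$$D_v(\lambda_k\lambda_l)=B_{kl}+B_{lk},\qquad D_v(\lambda_k^2\lambda_l)=B_{kl}.$$
Since $\sum_lB_{kl}=0$, the values of $D_v$ on cubic polynomials determine $v$. The same identities show that $\mathcal N$ is parameterised by the antisymmetric array $(B_{kl})_{k\ne l}$. It has a basis $\{n_{kl}\}_{k<l}$ given by the errors of the trapezium rule,
$$D_{n_{kl}}f=f(a_l)-f(a_k)-\tfrac12(a_l-a_k)'\{\nabla f(a_k)+\nabla f(a_l)\}.$$

*The information matrices.* Let $v_\perp$ be the component of $v$ orthogonal to $\mathcal N$. The Hermite polynomial with multi-index $\beta$ has expectation $\delta^{|\beta|}\sum w_ka_k^\beta$ and bounded variance. The Cramér–Rao inequality, applied for $|\beta|\le3$, gives
$$v'Jv\ge c(\delta^4|v_\perp|^2+\delta^6|v|^2).\tag{14}$$
For $v\in\mathcal N$, subtract from $a\mapsto\phi(y-\delta a)$ its quadratic Taylor polynomial. This bounds the derivative of $p(y\mid\theta)$ along $v$ by $C\delta^3|v|\phi(y)e^{C|y|}$. Since $p(y\mid\theta)\ge c\phi(y)e^{-C|y|}$, we obtain $v'Jv\le C\delta^6|v|^2$. Also
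$$v'i_{\rm com}v=\sum\dot w_k^2/w_k+\delta^2\sum w_k|\dot a_k|^2.\tag{15}$$
Taking $v=n_{12}$ shows that EM has speed at most $C\delta^6$.

*The pair updates.* The mass $\exp A(\tilde\gamma)$ equals $\sum\omega_je^{|\mu_j|^2/2}$, evaluated along the curve. The part $\sum\omega_j(1+|\mu_j|^2/2)$ is constant, because the pair keeps its mass, mean and variance. The remainder and its first two derivatives are $O(\delta^4)$. Hence $A''\le C\delta^4$ near $\gamma$.

The vector $v_{kl}$ depends smoothly on $\delta^2$. At $\delta=0$ it is nonzero, lies in $\mathcal N$ and moves only components $k$ and $l$. It is therefore a nonzero multiple of $n_{kl}$, up to an error $O(\delta^2)$.

*The speed.* The weight components of the $n_{kl}$ span all vectors with sum zero. So $\mathcal N$ has a complement consisting of vectors with $\dot w=0$. For small $\delta$, every $e$ can thus be written as
$$e=v_0+\sum_{k<l}x_{kl}v_{kl},$$
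where $v_0$ lies in this complement and $|x_{kl}|\le C|e|$. Taking components orthogonal to $\mathcal N$ gives $|v_0|\le C(|e_\perp|+\delta^2|e|)$. By (11), (14) and (15),
$$v_0'i_{\rm com}v_0\le C\delta^{-2}e'i_{\rm obs}e,\qquad x_{kl}^2A''\le C\delta^{-2}e'i_{\rm obs}e.$$

One of the at most $K^2$ terms in the decomposition, $v$ say, satisfies $e'i_{\rm obs}v\ge e'i_{\rm obs}e/K^2$. Start from $\hat\theta-te$ and move with initial displacement $txv$, where $x>0$. Use the EM objective if $v=v_0$, and (13) otherwise. As $t\to0$, the guaranteed gain is at least
$$t^2\,e'i_{\rm obs}e\,\{x/K^2-Cx^2\delta^{-2}+o(1)\}.$$
Choosing $x$ to be a small multiple of $\delta^2$ completes the proof of the following.

**THEOREM 5.** *Consider a normal location mixture with identity covariance, positive weights and means $\delta a_k$, where the $a_k$ are affinely independent. For all sufficiently small $\delta$, at any local maximum that lies in a fixed compact set of such $(w,a)$ and satisfies* (11)*,* EM *has speed at most $C\delta^6$. The algorithm above, with the same* E *step, has speed at least $c\delta^2$.*

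## 5. DISCUSSION

A large fraction of missing information overstates the difficulty of maximising the likelihood by safe steps. The real obstacle is $\kappa$, the largest observed information compatible with the E step. For the $t$ distribution and the imaging model, the known expansions already give the best guaranteed gain. For analytic models with bounded scores and moderate leverage, a slow EM can be accelerated almost quadratically at most parameter values.

The results have limits. The exact CX-M step involves a supremum over the sample space, which can be hard to compute even though it does not involve the data. The simpler step (9) still needs pivots and a step length derived from the model. Our comparisons therefore count E steps, and we report no timings. Any convenient minorant in (2) gives a valid algorithm, and § 4·3 shows that a cheap one can suffice. Theorem 3 says nothing about the exceptional set, which may contain the neighbourhoods of singular points, and its logarithmic factor may not be necessary. The statements about speed are local and do not address the choice among several modes.

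It would be useful to know whether there is a corresponding law for data augmentation samplers. The canonical expansion depends on the current parameter value. That is harmless for maximisation, but a sampler would need a further correction to preserve its target distribution.
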